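# A Short Proof of the Extremal Property of Likelihood-Ratio Quantizers for Two Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—An observation with values in an arbitrary measurable space is mapped to one of $D$ labels by a possibly randomized quantizer. Under two hypotheses, the pairs of label distributions that can arise form a convex set. Tsitsiklis proved that only likelihood-ratio quantizers produce its extreme points, and that deterministic ones suffice. We give a short proof based on two facts: a random variable confined to an interval has its mean in that interval, and one cannot move both ways along a line from an extreme point. The same method gives the exact characterization of the extreme points for two hypotheses, which Tsitsiklis stated without proof, and his result on sections of the set.**

## I. INTRODUCTION

Consider a sensor that observes a random variable $Y$, distributed according to one of two hypotheses, and reports one of $D$ labels. The report is useful only through its distributions under the two hypotheses. Let $\overline Q$ be the convex set of pairs of distributions that the sensor can produce. The main result of Tsitsiklis [7, Proposition 3.2] is that every quantizer producing an extreme point of $\overline Q$ is a likelihood-ratio quantizer (LRQ), and that a deterministic LRQ produces the same point. This explains why LRQ's are optimal for so many criteria.

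The proof in [7] first studies the sections of $\overline Q$ on which the first distribution is fixed. It solves a family of linear programs on each section, using the Neyman–Pearson lemma and a construction of tie-breaking rules, and then applies a separating hyperplane argument. For finite observation alphabets there are more direct arguments, which perturb the quantizer in two opposite directions. The closest to ours are those of Barnes, Hoffman, and Rothblum [2] and of Pensia, Asadi, Jog, and Loh [6]. We take the idea of a two-way perturbation from that literature.

Our contribution is a choice of intervals that makes the theorem nearly immediate in full generality. To each label we attach the interval spanned by the posterior probabilities of the *events* on which that label is reported. The posterior probability given $Y$ lies almost surely in the interval of the reported label, for any quantizer. At an extreme point the intervals are disjoint. These two statements are the whole proof. It uses no Neyman–Pearson lemma, separation theorem, compactness, induction, or reduction to finite alphabets. Randomization, ties, and infinite likelihood ratios need no separate treatment.

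### Summary of the paper

Section II gives the definitions. Section III proves the main result and its converse, and compares the proof with earlier ones. Section IV, which is not needed for the main result, recovers the description of the sections of $\overline Q$. We treat two hypotheses throughout, as does the main result of [7]. The extensions to more hypotheses in [7, Section V] are not considered.

## II. QUANTIZERS

We use the model of [7]. Under hypothesis $H_i$, $i=1,2$, the observation $Y$ has law $\mathcal P_i$ on a measurable space $(\mathcal Y,\mathcal F)$. A *deterministic quantizer* is a measurable map from $\mathcal Y$ to $\{1,\dots,D\}$. A *quantizer* $\gamma$ is a finite mixture of deterministic ones. Its output is $U=\gamma_W(Y)$, where $\gamma_1,\dots,\gamma_K$ are deterministic, and $W\in\{1,\dots,K\}$ is independent of $Y$ and has the same law under both hypotheses.

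An *event* is a measurable set of pairs $(y,w)$. For an event $E$, define the column vector
$$v(E)=\big(\Pr(E\mid H_1),\ \Pr(E\mid H_2)\big)^T .$$
Let $q(\gamma)$ be the $2\times D$ matrix whose $d$th column is $v(\{U=d\})$, and let $\overline Q$ be the set of all these matrices. A finite mixture of quantizers is a quantizer, so $\overline Q$ is convex.

Let $A$ be a measurable set with $\mathcal P_1(A)=1$ on which $\mathcal P_2$ is absolutely continuous with respect to $\mathcal P_1$. The *likelihood ratio* $L$ equals $d\mathcal P_2/d\mathcal P_1$ on $A$ and $\infty$ elsewhere. We write $\mathbf P$ and $\mathbf E$ for probability and expectation when the two hypotheses are equally likely. Thus "almost surely" (a.s.) means with probability 1 under both hypotheses.

*Definition 2.1:* A quantizer is an *LRQ* if, after a renumbering of the labels, there are thresholds $0=t_0\le t_1\le\dots\le t_D=\infty$ such that $t_{U-1}\le L(Y)\le t_U$ a.s. It is a *canonical LRQ* if, in addition, $U$ is a.s. equal to a function of $L(Y)$.

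### The Posterior Probability

Put $X=L(Y)/(1+L(Y))$, with $X=1$ when $L(Y)=\infty$. This is an increasing bijective change of scale from $[0,\infty]$ to $[0,1]$. Definition 2.1 can therefore be read with $X$ in place of $L(Y)$ and with thresholds $0=s_0\le\dots\le s_D=1$.

The density of $\mathcal P_2$ with respect to $\mathcal P_1+\mathcal P_2$ is $X$, and that of $\mathcal P_1$ is $1-X$. Hence, for any event with $\mathbf P(E)>0$,
$$v(E)=2\,\mathbf P(E)\,\big(1-m(E),\ m(E)\big)^T,\qquad\text{where } m(E)=\mathbf E[X\mid E]. \tag{2.1}$$
In words, $m(E)$ is the posterior probability of $H_2$ given $E$.

An *interval* is any convex subset of $[0,1]$. It may be empty or a single point, and it need not contain its endpoints. For an interval $J$ and an event with $\mathbf P(E)>0$,
$$X\in J\ \text{ a.s. on } E\quad\Longrightarrow\quad m(E)\in J. \tag{2.2}$$
This holds at an excluded endpoint too, because a strictly positive random variable has a strictly positive mean.

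### Feasible Directions

A matrix $z$ is a *feasible direction* at $q\in\overline Q$ if $q+\epsilon z\in\overline Q$ for some $\epsilon>0$, and hence for all smaller $\epsilon>0$. Since $\overline Q$ is convex, the feasible directions form a convex cone. If $z\neq0$ and both $z$ and $-z$ are feasible, then $q$ is not an extreme point.

## III. EXTREMAL QUANTIZERS

### Extreme Points Come From LRQ's

The following contains Proposition 3.2 of [7], with the added conclusion that the LRQ is canonical.

*Proposition 3.1:* Let $\gamma$ be a quantizer such that $q(\gamma)$ is an extreme point of $\overline Q$. Then $\gamma$ is a canonical LRQ, and some deterministic LRQ $\gamma'$ satisfies $q(\gamma')=q(\gamma)$.

*Proof:* For each label $d$, define the interval
$$J_d=\text{convex hull of }\ \{\,m(E)\ :\ E\subseteq\{U=d\},\ \mathbf P(E)>0\,\}.$$

*Step 1: $X\in J_U$ a.s.* The complement of $J_d$ in $[0,1]$ is a union of at most two intervals. Let $J$ be one of them, and let $E=\{U=d,\ X\in J\}$. If $\mathbf P(E)>0$, then $m(E)$ lies in $J_d$ by definition and in $J$ by (2.2), which is impossible. So $\mathbf P(E)=0$.

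*Step 2: The intervals are disjoint.* Fix labels $d\ne e$. Let $\Delta(x)$ be the matrix with $(1-x,x)^T$ in column $e$, its negative in column $d$, and zeros elsewhere. It is affine in $x$ and never zero. Take an event $E\subseteq\{U=d\}$ with $\mathbf P(E)>0$. Reporting $e$ instead of $d$ on $E$ gives another quantizer, whose matrix is $q(\gamma)+2\mathbf P(E)\Delta(m(E))$ by (2.1). So $\Delta(m(E))$ is feasible at $q(\gamma)$. Taking convex combinations, and then exchanging the roles of $d$ and $e$, we find that
$$\Delta(x)\text{ is feasible for } x\in J_d,\qquad -\Delta(x)\text{ is feasible for } x\in J_e. \tag{3.1}$$
As $q(\gamma)$ is extreme, no $x$ belongs to both intervals.

It remains to read off the conclusion. Number the labels so that the empty intervals come first and the others follow from left to right. The thresholds $s_d=\sup J_d$ for $1\le d<D$, with $\sup\emptyset=0$, give $J_d\subseteq[s_{d-1},s_d]$ for all $d$. By Step 1, $\gamma$ is an LRQ. Let $f$ equal $d$ on $J_d$, and 1 outside all the intervals. Then $U=f(X)$ a.s., so $\gamma$ is canonical, and $\gamma'=f(X)$ is the required deterministic LRQ. Q.E.D.

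### The Converse

Together with Proposition 3.1, the next result gives the characterization stated without proof in [7, Proposition 3.3].

*Proposition 3.2:* If $\gamma$ is a canonical LRQ, then $q(\gamma)$ is an extreme point of $\overline Q$.

*Proof:* Number the labels as in Definition 2.1, and fix $d<D$. Almost surely, $U\le d$ on $\{X<s_d\}$, $U>d$ on $\{X>s_d\}$, and $U$ is constant on $\{X=s_d\}$. So $\{U\le d\}$ coincides a.s. with $\{X\in B_d\}$, where $B_d$ is $[0,s_d)$ or $[0,s_d]$.

Suppose that $q(\gamma)$ is the midpoint of $q(\gamma')$ and $q(\gamma'')$. Let $V$ be the output of the quantizer that chooses between $\gamma'$ and $\gamma''$ by a fair coin. Then $v(\{V\le d\})=v(\{X\in B_d\})$. Removing the intersection of these two events shows that $v(E)=v(F)$, where
$$E=\{X\in B_d,\ V>d\},\qquad F=\{X\notin B_d,\ V\le d\}.$$
If this common vector were nonzero, then (2.1) would give $m(E)=m(F)$. By (2.2), this number would lie both in $B_d$ and in its complement. Hence $\{V\le d\}=\{X\in B_d\}$ a.s., for every $d<D$. This holds for either outcome of the coin, so $q(\gamma')=q(\gamma'')$. Q.E.D.

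### Relation to Earlier Proofs

Barnes, Hoffman, and Rothblum [2] study partitions of a finite set of vectors, and show that extreme points of the associated polytope come from partitions whose parts have disjoint conic hulls. Step 2 is a form of their principle, applied to the vectors $v(E)$. Vertex characterizations for finite planar sets are given in [1].

Pensia, Asadi, Jog, and Loh [6, Theorem 1.16] prove the finite-alphabet version of Proposition 3.1. They reduce to distinct likelihood ratios and perturb a channel that is not of threshold form. Their method is adapted to private channels in [4]. In the proof above there are no symbols to merge, no offending configuration of symbols to select, and no perturbation sizes to balance. Convexity of the cone of feasible directions does the balancing.

Two other approaches prove different statements. Burshtein et al. [3] show that convex cells suffice for minimizing a concave impurity, and this is applied to channel quantization in [5]. Whitmeyer [8] characterizes extreme points in any dimension by induction on supporting linear criteria. He fixes the label probabilities and assumes that the posterior law puts no mass on hyperplanes. He also averages two representations of a point, as we do in Proposition 3.2.

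*Remarks:*

1) Defining $J_d$ through events is what removes the special cases. The supports of $X$ on two cells may touch even at an extreme point. In contrast, an endpoint of $J_d$ belongs to $J_d$ exactly when $X$ has an atom there on $\{U=d\}$. Disjointness thus excludes interlacing cells and split ties at the same time.

2) Step 1 and (3.1) hold for every quantizer. Extremality is first used in the last sentence of Step 2.

## IV. EXTREME POINTS OF SECTIONS

For $\alpha\in\mathbb R^D$, let $\overline Q_\alpha$ be the set of matrices in $\overline Q$ whose first row is $\alpha$. The applications in [7] to Ali–Silvey distances and to Neyman–Pearson detection use the extreme points of these sections, described in [7, Proposition 3.1]. Our proof bypassed that result, but the same intervals recover it.

*Proposition 4.1:* For every $\alpha\in\mathbb R^D$:

a) if $q(\gamma)$ is an extreme point of $\overline Q_\alpha$, then $\gamma$ is an LRQ;

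b) $\overline Q_\alpha$ has at most $D!$ extreme points.

*Proof:* a) Fix $d\neq e$. The first row of $\Delta(1)$ is zero, so $\Delta(1)$ and $-\Delta(1)$ cannot both be feasible. For $x\in J_d$ and $x'\in J_e$, (3.1) shows that the direction
$$(1-x')\Delta(x)-(1-x)\Delta(x')=(x-x')\Delta(1)$$
is feasible. Therefore $x-x'$ cannot take both signs, and one of the two intervals lies weakly to the left of the other.

Number the labels with the empty intervals first and the rest in order of their midpoints. Two intervals with the same midpoint must be the same single point, so each nonempty interval lies weakly to the left of all later ones. The thresholds $s_d=\sup J_d$ and Step 1 again show that $\gamma$ is an LRQ.

b) By (3.1) with $x=1$, at most one interval contains 1. In the numbering above it can only be $J_D$. Hence $X<1$ a.s. on $\{U<D\}$.

It suffices to show that two extreme points $q(\gamma)$ and $q(\gamma')$ with the same numbering are equal. Apply both quantizers to $Y$ with independent randomizations, obtaining outputs $U$ and $U'$. Let $s_d$ and $s'_d$ be their thresholds. For $d<D$, put
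$$E=\{U\le d<U'\},\qquad F=\{U'\le d<U\}.$$
These events have the same probability under $H_1$, and $X<1$ a.s. on both. By (2.1) and (2.2), either both are null or neither is. If neither is, then
$$m(E)\le s_d\le m(F)\le s'_d\le m(E)<1,$$
so $m(E)=m(F)<1$. In either case (2.1) gives $v(E)=v(F)$. Thus $v(\{U\le d\})=v(\{U'\le d\})$ for every $d$, and $q(\gamma)=q(\gamma')$. Q.E.D.
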